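# A short proof of local convergence for decomposed quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of Cunis's local convergence theorem for decomposed quasiconvex optimization, a Newton iteration on the value function of a parametrized subproblem. Suppose that the minimum is attained, that the subproblem's derivative in the parameter is continuous and nonzero at the solution, and that some selection of minimizers is continuous there. Then local convergence is superlinear, and it is quadratic if the derivative and the selection are calm. In particular, the original hypotheses for superlinear convergence already give quadratic convergence. The proof uses the mean value theorem once and does not require the value function to be differentiable at the iterates.

**Keywords** Quasiconvex optimization · Decomposed optimization · Newton's method · Envelope theorem

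## 1 Introduction

A function $f$ is *quasiconvex* if each inequality $f(x)\le t$ defines a convex set. Suppose that these inequalities are expressed as $\psi(t,x)\le 0$ with $\psi(t,\cdot)$ convex. A candidate level $t$ can then be tested by minimizing $\psi(t,\cdot)$, and bisection uses such tests to locate the optimal value [1]. Cunis [2] proposed to apply Newton's method to the optimal value $\vartheta(t)$ of the test problem instead. The main result of [2] is that this iteration converges locally at a superlinear rate under regularity assumptions. Its proof first establishes, by subdifferential calculus, that $\vartheta$ is continuously differentiable, and then invokes the convergence theorem for Newton's method.

This letter shows that both steps can be bypassed. A Newton step multiplies the error by $1-m/d$, where $m$ is a secant slope of $\vartheta$ and $d$ is the slope used by the method. It therefore suffices to place $m$ and $d$ in the same short interval away from zero, and one inequality, the definition of a minimum, does this for both. Our contribution is the resulting self-contained proof. It recovers the differentiability and convergence results of [2, Theorem 4, Propositions 5 and 6] and removes the uniqueness assumption from the last of them. We do not revisit the construction of $\psi$ for cone problems or the safeguarded implementation in [2].

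Section 2 states the problem and reviews earlier arguments, and Sect. 3 fixes terminology. The proof is given in Sect. 4. The examples in Sect. 5 show what it adds and where it ends.

## 2 Problem statement

Consider a continuous quasiconvex function $f$ on a convex set $C\subset\mathbb R^n$, a nonempty closed convex set $X\subset C$, and the problem

$$t_\star=\inf_{x\in X}f(x).\tag{1}$$

Write $E=\{(t,x)\in\mathbb R\times C\mid f(x)\le t\}$. Following [2], we call $\psi:\mathbb R\times C\to\mathbb R$ a *signed metric* for $E$ if it is positive exactly outside $E$ and negative exactly on the interior of $E$, taken relative to $\mathbb R\times C$.

**Assumption 1** The infimum in (1) is attained, and $\psi$ is a signed metric for $E$.

### 2.1 The iteration

Define the value function and the solution map by

$$\vartheta(t)=\inf_{x\in X}\psi(t,x),\qquad \Sigma(t)=\{x\in X\mid\psi(t,x)=\vartheta(t)\}.\tag{2}$$

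The decomposed Newton's method is

$$t_{k+1}=t_k-\frac{\vartheta(t_k)}{\nabla_t\psi(t_k,x_k)},\qquad x_k\in\Sigma(t_k),\tag{3}$$

where $x_k$ may be any minimizer at which the partial derivative exists. We say that (3) is *well defined* if, at each step, there is such a minimizer and none of them makes the denominator zero.

The convergence theorem in [2] requires Assumption 1 and, for some $x_\star\in\Sigma(t_\star)$, the following:

- the subproblem (2) has a solution at each root of $\vartheta$;
- $\psi$ has Lipschitz continuous partial derivatives around $(t_\star,x_\star)$;
- $\Sigma$ is Lipschitz continuous around $t_\star$;
- $\nabla_t\psi$ is nonzero at $(t_\star,x_\star)$ and at every iterate.

It concludes that $t_k\to t_\star$ Q-superlinearly for $t_0$ close to $t_\star$ [2, Proposition 5]. The rate is Q-quadratic if $\Sigma$ is also single-valued [2, Proposition 6].

### 2.2 Related work

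*Value functions* In [2, Theorem 4], the gradient of $\vartheta$ is obtained from a subdifferential formula of Toan [3] and criteria for strict differentiability from [4]. Elementary envelope theorems are an alternative; see Danskin [5], Milgrom and Segal [6], and, for continuous selections, Oyama and Takenawa [7]. Inequality (8) below and its use in both directions come from this literature. The argument for (7) is a quantitative form of the one in [6, Theorem 1].

*Newton's method* For a ratio of two functions and the natural choice of $\psi$, iteration (3) is Dinkelbach's algorithm [8], whose superlinear convergence is due to Schaible [9]. Root finding on value functions also underlies level-set methods [10]. Our final error estimate is the usual one for generalized Newton methods; see [11] and [12, Section 14.1].

The shortest proof we know that can be assembled from these sources has three steps. It applies an envelope theorem at every point near $t_\star$, shows that the resulting derivative is continuous or Lipschitz continuous, and applies Newton's theorem [13, Theorem 11.2]. We replace the first two steps by one estimate at $t_\star$, after which the third takes one line. The ingredients are classical, but this arrangement also works when $\vartheta$ is differentiable on no neighbourhood of $t_\star$ (Example 1).

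## 3 Preliminaries

*Selections and calmness* A *selection* of $\Sigma$ around $\bar t$ for $\bar x$ is a function $\sigma$, defined near $\bar t$, with $\sigma(t)\in\Sigma(t)$ and $\sigma(\bar t)=\bar x$. A function $g$ is *calm* at $\bar z$ with constant $L$ if $\|g(z)-g(\bar z)\|\le L\|z-\bar z\|$ for all $z$ near $\bar z$. On $\mathbb R\times\mathbb R^n$ we use the norm $|t|+\|x\|$. Lipschitz continuity of $\Sigma$ around $\bar t$ with constant $\ell$ means that, for $s,t$ near $\bar t$, its values are nonempty and closed and

$$\Sigma(s)\subset\Sigma(t)+\ell|s-t|\,\mathcal B,\tag{4}$$

where $\mathcal B$ is the closed unit ball.

*Derivatives and rates* The function $\vartheta$ is *strictly differentiable* at $\bar t$ with gradient $p$ if $(\vartheta(s)-\vartheta(t))/(s-t)\to p$ as $s,t\to\bar t$ with $s\ne t$. A sequence $e_k\to0$ converges *Q-superlinearly* if, for every $c>0$, we have $|e_{k+1}|\le c|e_k|$ for all large $k$. It converges *Q-quadratically* if $|e_{k+1}|\le c|e_k|^2$ for some $c$ and all large $k$.

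## 4 Convergence of decomposed quasiconvex optimization

### 4.1 Properties of the value function

We begin by reproving the root characterization in [2, Lemma 3]. Only its first assertion is needed later.

**Lemma 1** *Under Assumption 1, $\vartheta(t_\star)=0$. If (2) has a solution at each root of $\vartheta$, then there is no other root.*

*Proof* Let $\hat x$ solve (1), so that $\psi(t_\star,\hat x)\le0$. For $x\in X$, the point $(t_\star,x)$ is not interior to $E$, because $(t,x)\notin E$ for $t<t_\star$. Thus $\psi(t_\star,x)\ge0$, and $\vartheta(t_\star)=0$.

If $t>t_\star$, then $(t,\hat x)$ is interior to $E$ by continuity of $f$, so $\vartheta(t)<0$. If $\vartheta(t)=\psi(t,x)=0$ for some $x\in X$, then $t\ge f(x)\ge t_\star$. ∎

The remaining analysis requires continuity at just one point $(\bar t,\bar x)$ with $\bar x\in\Sigma(\bar t)$.

**Assumption 2** The derivative $\nabla_t\psi$ exists around $(\bar t,\bar x)$ and is continuous at that point. The map $\Sigma$ has a selection $\sigma$ around $\bar t$ for $\bar x$ that is continuous at $\bar t$.

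Put $p=\nabla_t\psi(\bar t,\bar x)$ and $I_\delta=(\bar t-\delta,\bar t+\delta)$, and let

$$\omega(\delta)=\sup_{u,t\in I_\delta}|\nabla_t\psi(u,\sigma(t))-p|.$$

By Assumption 2, $\omega(\delta)$ is defined and finite for small $\delta>0$ and tends to zero with $\delta$. If $\nabla_t\psi$ is calm at $(\bar t,\bar x)$ with constant $L$ and $\sigma$ is calm at $\bar t$ with constant $\ell$, then for small $\delta$,

$$\omega(\delta)\le L(1+\ell)\delta.\tag{5}$$

**Theorem 2** *Let Assumption 2 hold and let $\delta>0$ be small. For all $s,t\in I_\delta$, and every $x\in\Sigma(t)$ at which $\nabla_t\psi(t,x)$ exists,*

$$|\vartheta(s)-\vartheta(t)-p(s-t)|\le\omega(\delta)|s-t|,\tag{6}$$

$$|\nabla_t\psi(t,x)-p|\le\omega(\delta).\tag{7}$$

*In particular, $\vartheta$ is strictly differentiable at $\bar t$ with gradient $p$.*

*Proof* By definition of $\vartheta$, every $x\in\Sigma(t)$ satisfies

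$$\vartheta(s)-\vartheta(t)\le\psi(s,x)-\psi(t,x).\tag{8}$$

For $x=\sigma(t)$, the mean value theorem bounds the right-hand side by $p(s-t)+\omega(\delta)|s-t|$. This bound, together with the one obtained by exchanging $s$ and $t$, is (6).

For arbitrary $x\in\Sigma(t)$, inequalities (8) and (6) give

$$\psi(s,x)-\psi(t,x)-p(s-t)\ge-\omega(\delta)|s-t|.$$

Divide by $|s-t|$ and let $s\to t$ from each side to obtain (7). ∎

Note that $x$ in (7) need not be close to $\bar x$. One well-behaved selection controls the slopes at all minimizers.

*Remark 1* Theorem 2 contains [2, Theorem 4], which assumes Lipschitz continuous derivatives and a calm selection. That result is worded as strict differentiability "around" the reference point. If the selection is calm at every $t$ near $\bar t$, this follows by applying Theorem 2 at each $(t,\sigma(t))$. If it is calm only at $\bar t$, the conclusion must be read at $\bar t$, as Example 1 shows.

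### 4.2 Local convergence of Newton's method

We now take $(\bar t,\bar x)=(t_\star,x_\star)$, where $x_\star\in\Sigma(t_\star)$.

**Theorem 3** *Let Assumption 1 hold, let Assumption 2 hold at $(t_\star,x_\star)$, and suppose that $p=\nabla_t\psi(t_\star,x_\star)\ne0$. For all $t_0$ sufficiently close to $t_\star$, iteration (3) is well defined and converges Q-superlinearly to $t_\star$, however the $x_k$ are chosen. If, in addition, $\nabla_t\psi$ is calm at $(t_\star,x_\star)$ with constant $L$ and $\sigma$ is calm at $t_\star$ with constant $\ell$, then*

$$|t_{k+1}-t_\star|\le\frac{3L(1+\ell)}{|p|}\,|t_k-t_\star|^2\qquad\text{for all }k\ge0.\tag{9}$$

*Proof* Fix a small $\delta_0$ with $\omega(\delta_0)\le|p|/6$. Write $e_k=t_k-t_\star$ and suppose that $|e_k|<\delta\le\delta_0$. An admissible $x_k$ exists, namely $\sigma(t_k)$. For any admissible $x_k$, the slope $d_k=\nabla_t\psi(t_k,x_k)$ satisfies $|d_k-p|\le\omega(\delta)$ by (7), and hence $|d_k|\ge2|p|/3$. Since $\vartheta(t_\star)=0$, inequality (6) gives $|\vartheta(t_k)-pe_k|\le\omega(\delta)|e_k|$. Therefore

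$$|e_{k+1}|=\frac{|(d_k-p)e_k-(\vartheta(t_k)-pe_k)|}{|d_k|}\le\frac{3\omega(\delta)}{|p|}\,|e_k|.\tag{10}$$

With $\delta=\delta_0$, this shows that the error at least halves at each step once $|e_0|<\delta_0$. Consequently, for each $\delta\in(0,\delta_0]$, estimate (10) holds for all large $k$. As $\omega(\delta)\to0$, convergence is Q-superlinear. In the calm case, insert (5) into (10) and let $\delta\downarrow|e_k|$ to obtain (9). ∎

The convergence results of [2] follow at once.

**Corollary 4** *Let Assumption 1 hold and let $x_\star\in\Sigma(t_\star)$. Suppose that $\nabla_t\psi$ exists and is Lipschitz continuous around $(t_\star,x_\star)$, that $\nabla_t\psi(t_\star,x_\star)\ne0$, and that $\Sigma$ is Lipschitz continuous around $t_\star$. For all $t_0$ sufficiently close to $t_\star$, iteration (3) is well defined and converges Q-quadratically to $t_\star$.*

*Proof* By (4) with $s=t_\star$, each $\Sigma(t)$ with $t$ near $t_\star$ contains a point $\sigma(t)$ with $\|\sigma(t)-x_\star\|\le\ell|t-t_\star|$. This is a calm selection, so Theorem 3 applies. ∎

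Corollary 4 gives the conclusion of [2, Proposition 6] under the hypotheses of [2, Proposition 5]. It needs neither single-valuedness of $\Sigma$, nor derivatives in $x$, nor the assumption that the denominators along the sequence are nonzero.

## 5 Examples

The first example lies outside the hypotheses of [2, Propositions 5 and 6]. It also shows that the exponent in (9) cannot be raised.

**Example 1** Let $A=\{0\}\cup\{2^{-j}\mid j\in\mathbb N_0\}$ and let $X$ be the compact convex hull of $\{(\alpha,\alpha^2)\mid\alpha\in A\}$. For $x=(y,z)$ in $C=\{y>-1\}$, put

$$f(x)=\frac{z}{1+y},\qquad\psi(t,x)=z-t(1+y).$$

Assumption 1 holds, with $t_\star=0$, $x_\star=0$, and $p=-1$. The function $\psi$ is affine in $x$, and

$$\psi(t,(\alpha,\alpha^2))=(\alpha-t/2)^2-t^2/4-t.$$

Hence $\Sigma(t)$ is the convex hull of the points $(\alpha,\alpha^2)$ for which $\alpha\in A$ is nearest to $t/2$. Since $0\in A$, such an $\alpha$ is at most $|t|$. Every selection is therefore calm at $0$, and Theorem 3 gives local Q-quadratic convergence.

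However, at $t=3\cdot2^{-j}$ with $j\ge1$, the nearest point jumps from $2^{-j}$ to $2^{1-j}$, and the slope of $\vartheta$ jumps from $-1-2^{-j}$ to $-1-2^{1-j}$. Thus $\Sigma$ is Lipschitz continuous on no neighbourhood of $t_\star$, and $\vartheta$ is differentiable on none.

Finally, (3) reads $t_{k+1}=f(x_k)$ here. If $t_k\in(0,1]$, any nearest $\alpha$ is at least $t_k/4$, so $t_k^2/32\le t_{k+1}\le1$. For small $t_0>0$, the order of convergence is exactly two.

**Example 2** The condition $p\ne0$ cannot be dropped. Take $f(x)=\sqrt{|x|}$ on $X=\mathbb R$ and $\psi(t,x)=|x|-t|t|$, as in [2, Example 1]. All other hypotheses of Theorem 3 hold with $\sigma\equiv0$. But $\vartheta(t)=-t|t|$, so (3) gives $t_{k+1}=t_k/2$ for $t_0\ne0$, and convergence is only linear.

## References

1. Agrawal, A., Boyd, S.: Disciplined quasiconvex programming. Optim. Lett. **14**(7), 1643–1657 (2020)
2. Cunis, T.: Decomposed quasiconvex optimization with application to generalized cone problems. Optim. Lett. **19**(2), 267–284 (2025)
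3. Toan, N.T.: Differential stability of discrete optimal control problems with mixed constraints. Positivity (2021). https://doi.org/10.1007/s11117-021-00812-x
4. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
5. Danskin, J.M.: The Theory of Max-Min and its Application to Weapons Allocation Problems. Springer, Berlin (1967)
6. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**(2), 583–601 (2002)
7. Oyama, D., Takenawa, T.: On the (non-)differentiability of the optimal value function when the optimal solution is unique. J. Math. Econ. **76**, 21–32 (2018)
8. Dinkelbach, W.: On nonlinear fractional programming. Manag. Sci. **13**(7), 492–498 (1967)
9. Schaible, S.: Fractional programming. II, On Dinkelbach's algorithm. Manag. Sci. **22**(8), 868–873 (1976)
10. Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Math. Program. **174**, 359–390 (2019)
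11. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
12. Clason, C., Valkonen, T.: Introduction to Nonsmooth Analysis and Optimization. arXiv:2001.00216 (2020)
13. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
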